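# A near-quartic lower bound on linear descriptions for the lot-sizing problem with twelve or more echelons in series

Claude

*Autonomous unpublished manuscript*

**Abstract:** The uncapacitated lot-sizing problem with $L$ echelons in series and $n$ periods was solved by Zangwill in 1969 by a recursion of $O(Ln^4)$ steps. This recursion also yields a linear description with additional variables and $O(Ln^4)$ inequalities. We prove that for every fixed $L\ge 12$ both are optimal up to a polylogarithmic factor. Even if all demands equal one, every linear program that is exact for all nonnegative time-dependent set-up and production costs has $\Omega(n^4/\log^8 n)$ inequalities, and every recursion built from sums and minima needs as many steps. These bounds are unconditional. The construction also shows that an $O(n^{4-\varepsilon})$ algorithm of any kind for twelve echelons would solve the minimum weight 8-clique problem on $N$ vertices in $O(N^{8-2\varepsilon})$ time.

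## 1. Introduction

A product has to pass through $L$ facilities, called *echelons* or *levels*, before it can be delivered. The demand at the last level is known for each of $n$ periods and must be met on time. In every period each level may process any amount supplied by its predecessor, at a fixed set-up cost plus a cost per item. Items may be kept in stock at every level at a linear cost. All costs may vary over time. The *multi-echelon lot-sizing problem* asks for a production plan of minimum total cost. For $L=1$ it is the economic lot-sizing problem.

We first recall what is known for one level. Wagner and Whitin (1958) gave an $O(n^2)$ recursion, and Barany et al. (1984) described the convex hull of the feasible solutions by the $(S,m)$-inequalities. Van Hoesel, Wagelmans and Kolen (1991) solved the dual of this linear program greedily, as fast as the recursion, and expected their method to carry over to other models. Complete descriptions were later found for start-up costs (Van Hoesel et al., 1994) and for backlogging (Küçükyavuz and Pochet, 2009). The running time for one level was reduced to $O(n\log n)$ by Federgruen and Tzur (1991), Wagelmans et al. (1992) and Aggarwal and Park (1993).

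For several levels Zangwill (1969) gave a recursion of $O(Ln^4)$ steps; see Van Hoesel et al. (2005) for an analysis, and Erickson et al. (1987) for an extension to planar networks. By the method of Martin et al. (1990) it leads to a linear description of the same size. Love (1972) obtained a cubic recursion under monotonicity assumptions on the costs. For two levels Melo and Wolsey (2010) found an $O(n^2\log n)$ algorithm and a description of size $O(n^3)$. Zhang et al. (2012) studied the model with demands at intermediate levels. For general $L$ and general costs we know of no description smaller than the one derived from Zangwill's recursion.

Zangwill's recursion works for arbitrary concave costs, whereas our problem has only $O(Ln)$ cost coefficients. One may therefore hope that a better formulation, or the techniques that succeeded for one and two levels, will lower the exponent. We prove the following for every $L\ge12$, already for unit demands.

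- Every linear program that gives the optimal value for all nonnegative costs has $\Omega(n^4/\log^8 n)$ inequalities, whatever additional variables it uses (Theorem 4.1).
- The same bound holds for the length of every recursion that computes this value from linear functions of the costs by sums and minima.
- For fixed $L$, an arbitrary $O(n^\gamma)$ algorithm gives an $O(N^{2\gamma})$ algorithm for the minimum weight 8-clique problem (Theorem 4.2).

In Section 2 we formulate the problem and derive the known upper bound. In Section 3 we construct a face of the convex hull whose vertices correspond to eight digits, each with $\Theta(\sqrt n)$ values, and on which every function of two digits is linear. The lower bounds are derived from this face in Section 4.

Several ingredients come from elsewhere. The face starts from tight $(S,m)$-inequalities, whose structure is given in Lemma 4.1 of Van Hoesel, Wagelmans and Kolen (1991). We let one number pass another by adding and later subtracting it, a device familiar from planar circuits (McColl, 1981) and catalytic computation (Buhrman et al., 2014). Cliques were used to bound the time of an interval recursion by Abboud et al. (2018). The covering argument in Section 4 is that of Yannakakis (1991), applied to a variant of the matrix of Fiorini et al. (2015). Related estimates are due to Kaibel and Weltge (2015) and Lee et al. (2015).

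## 2. Linear descriptions for the multi-echelon lot-sizing problem

The problem can be written as

$$\text{(1)}\qquad \text{minimize}\quad \sum_{\ell=1}^{L}\sum_{i=1}^{n}\left(p_i^\ell x_i^\ell+f_i^\ell y_i^\ell+h_i^\ell s_i^\ell\right)$$

subject to the following constraints, for all $\ell$ and $i$:

$$x_i^\ell+s_{i-1}^\ell=x_i^{\ell+1}+s_i^\ell, \tag{2.1}$$

$$s_0^\ell=s_n^\ell=0, \tag{2.2}$$

$$x_i^\ell>0\Longrightarrow y_i^\ell=1, \tag{2.3}$$

$$x_i^\ell\ge0,\quad s_i^\ell\ge 0,\quad y_i^\ell\in\{0,1\}. \tag{2.4}$$

Here $x_i^\ell$, $y_i^\ell$ and $s_i^\ell$ are the production, the set-up and the closing stock of level $\ell$ in period $i$. The symbol $x_i^{L+1}$ stands for the demand $d_i>0$, and we write $d_{ab}=d_a+\dots+d_b$.

By (2.1) the stocks are affine functions of $x$. We eliminate them and write the objective, up to a constant, as $cx+fy$. A feasible pair $(x,y)$ is called a *plan*, and $Q$ denotes the convex hull of all plans. For fixed $y$ the constraints describe a network flow. Hence the vertices of $Q$ are integral if the demands are.

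A *linear description of size $r$* is a system of $r$ linear inequalities and any number of linear equations, in $x$, $y$ and any number of additional variables. Its coefficients are arbitrary real numbers, which may depend on $L$, $n$ and the demands. It is *complete* if its projection on $(x,y)$ equals $Q$. It is *exact* if for all $c,f\ge0$ the minimum of $cx+fy$ over the system equals the minimum over $Q$. Every complete description is exact.

Let $P$ be the projection of an exact description, and let $\mathbb R_+$ denote the nonnegative orthant. Then

$$P+\mathbb R_+=Q+\mathbb R_+, \tag{2.5}$$

because both sets are upward closed polyhedra with the same minimum for every nonnegative objective. Additional set-ups never make a plan infeasible, so $Q$ is recovered from (2.5) by imposing $y\le1$ and $\sum_i x_i^\ell=d_{1n}$ for all $\ell$. An exact description can therefore be made complete with $O(Ln)$ further inequalities.

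We now state Zangwill's recursion, for $f\ge0$. For $i\le a$ let $G(\ell,i,a,b)$ be the least cost of meeting the demands of periods $a,\dots,b$ from items available at level $\ell$ in period $i$, where level 0 is the outside supplier. Put $G=0$ if $\ell=L$ or $a>b$. Otherwise

$$G(\ell,i,a,b)=\min\Big\{G(\ell,i+1,a,b),\ \min_{a\le m\le b}\big[f_i^{\ell+1}+c_i^{\ell+1}d_{am}+G(\ell+1,i,a,m)+G(\ell,i+1,m+1,b)\big]\Big\}, \tag{2.6}$$

where the first term is omitted if $i=a$. The optimal value is $G(0,1,1,n)$.

In general, a *recursion of length $r$* is a sequence $\theta_1,\dots,\theta_r$ in which each term is a linear function of $(c,f)$, the sum of two earlier terms, or the minimum of two earlier terms. Its form may depend on $L$, $n$ and the demands. It is *exact* if $\theta_r$ is the optimal value for all $c,f\ge 0$. Thus (2.6) is an exact recursion of length $O(Ln^4)$. The next lemma is a form of the construction of Martin et al. (1990).

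**Lemma 2.1.** *An exact recursion of length $r$ gives an exact linear description of size at most $2r$.*

**Proof.** Treat the terms as free variables and replace each defining equation by an upper bound. A minimum gives two upper bounds. Since sums and minima are monotone, the maximum of $\theta_r$ in this linear program is the value of the recursion.

The costs occur only in the right-hand sides, and they occur linearly. The dual program therefore has at most $2r$ nonnegative variables $z$, subject to equations that do not involve the costs. Its objective has the form $c\,x(z)+f\,y(z)$ for linear maps $x(\cdot)$ and $y(\cdot)$. Add the equations $x=x(z)$ and $y=y(z)$. $\square$

Hence $Q$ has a complete description of size $O(Ln^4)$. In the rest of the paper all demands equal one and $L\ge12$.

## 3. Construction of a face of the convex hull

To motivate the construction, suppose that a lot must be produced in one of $V$ consecutive periods, and let $v$ be the period chosen. Every function $h(v)$ is then linear in the set-up variables. Moreover, $h(v)$ times the size of the lot is linear in the production variables. This size depends on the moment at which the next lot takes over, so certain products of two choices are linear too. If the square of an expression is linear, then the plans on which the expression vanishes form a face.

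We describe the available products by a *diagram*. It consists of *stages* $0,\dots,R$ and a list of *chords*. A chord is an interval $[j,k)=\{j,\dots,k-1\}$ with $1\le j<k\le R$, and the same interval may be listed twice. Each chord is marked as *free* or *ordinary*. We require the following.

- (D1) If two chords intersect, then the one listed first contains the other.
- (D2) No stage lies in more than $L-1$ chords.
- (D3) All free chords start in the same stage $j^*$, and they are listed before the ordinary chords that start there.

For each stage $j$, assign the chords containing $j$ to levels $1,2,\dots$ in the order of the list. By (D1), a chord receives the same level at all of its stages. Assign the interval $[j,j+1)$ to each remaining level. We call all these intervals *lots*.

The lots of each level partition the stages, and the partition of level $\ell+1$ refines that of level $\ell$. By (D2) the lots of level $L$ are single stages. The lots starting in a given stage occupy consecutive levels, ending with $L$. In stage $j^*$ the free chords come first among them.

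Next we divide the periods among the stages, in their natural order. Stage $j$ receives a *block* of $V$ periods $a_j,\dots,a_j+V-1$, followed by one spare period. In particular $a_0=1$. Stage $j^*$ also receives a *free block* of $V$ periods, placed in front of its other block. This requires

$$n\ge (R+2)V+R+1, \tag{3.1}$$

and any remaining periods are added at the end of stage $R$. The *block of a lot* is the free block if the lot is a free chord. For any other lot $[j,k)$ it is the block beginning at $a_j$.

Choose integers $u,v_1,\dots,v_R$ in $\{0,\dots,V-1\}$, and put

$$v_0=0,\qquad e_j=a_j+v_j,\qquad e_{R+1}=n+1.$$

For every lot $[j,k)$ make one set-up at its level and produce $e_k-e_j$ items. This is done in period $e_j$, except that free chords are produced in the period with offset $u$ in the free block. No other set-ups are made.

The result is feasible. Level $L$ produces in period $e_j$ the demand of periods $e_j,\dots,e_{j+1}-1$. Every other lot is as large as the lots it contains on the next level together, and is produced no later than any of them. We call these plans *diagram plans*.

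**Lemma 3.1.** *There are affine functions $g_1,\dots,g_4$ of $(x,y)$, with integer coefficients, such that:*

(i) *$g_t\ge0$ for every plan on which $g_1,\dots,g_{t-1}$ vanish;*

(ii) *the plans on which all four vanish are exactly the diagram plans;*

(iii) *every set-up variable has a positive coefficient in one of $g_1,g_2,g_3$, and coefficient zero in the other two.*

**Proof.** Let $g_1$ be the sum of two kinds of terms. The first are the variables $y_i^\ell$ for which $i$ is not in the block of a lot of level $\ell$. The second are the stocks $s_i^\ell$ with $\ell<L$ for which $i$ is the last period of the last stage of a lot of level $\ell$. Clearly $g_1\ge0$. Assume from now on that $g_1=0$.

For each stage $j$ consider the inequality

$$s^L_{a_j-1}+\sum_{v=0}^{V-1}(V-v)\,y^L_{a_j+v}\ge V. \tag{3.2}$$

This is the $(S,m)$-inequality of level $L$ with $S=\{1,\dots,a_j-1\}$ and $m=a_j+V-1$. If level $L$ has no set-up in the block, then the stock must cover the block and the spare period, so (3.2) holds strictly. If the first set-up is in period $a_j+v$, then $s^L_{a_j-1}\ge v$, and (3.2) holds again. Equality means that the block contains exactly one set-up and that no stock enters its period.

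Let $g_2$ be the sum of the slacks of (3.2), and assume that $g_2=0$. Write $e_j=a_j+v_j$ for the set-up period of level $L$ in stage $j$. Then $v_0=0$, and level $L$ produces $e_{j+1}-e_j>0$ items in period $e_j$.

We claim that there is positive production in the block of every lot, at its level. Suppose this holds for level $\ell+1$, and let $[j,k)$ be a lot of level $\ell$. Some lot of level $\ell+1$ starts in stage $j$, so that level produces during stage $j$. Level $\ell$ enters the stage without stock and must therefore produce during the stage too. It can do so only in the block of $[j,k)$. The claim follows by induction.

Let $g_3$ be the number of set-ups in the blocks of the lots of levels $\ell<L$, minus the number of these lots. By the claim $g_3\ge0$. If $g_3=0$, then every lot has exactly one set-up. The stock of level $\ell<L$ is zero before the first stage and after the last stage of each of its lots. By (2.1) and induction on the level, the amount produced for $[j,k)$ is therefore $e_k-e_j$.

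Finally, consider two lots on levels $\ell$ and $\ell+1$ with the same block. They start in the same stage, which level $\ell$ enters without stock. Hence the set-up of level $\ell$ is not the later one, and

$$\sum_{i\text{ in the block}} i\,(y_i^{\ell+1}-y_i^\ell)\ge0.$$

Let $g_4$ be the sum of these expressions. If $g_4=0$, then all lots with the same block are produced in the same period, and we have a diagram plan.

Conversely, all four functions vanish on diagram plans. Statement (iii) is immediate from the definitions. $\square$

We call a function of $u,v_0,\dots,v_R$ *representable* if it agrees on all diagram plans with an affine function of $(x,y)$ that has integer coefficients.

**Lemma 3.2.** *For every integer-valued function $h$, the following are representable:*

(i) *$h(u)$ and $h(v_j)$;*

(ii) *$h(v_j)\,v_k$, if $k=j+1\le R$ or $[j,k)$ is an ordinary chord;*

(iii) *$h(u)\,(v_k-v_{j^*})$, if $[j^*,k)$ is a free chord.*

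**Proof.** Let $[j,k)$ be a lot of level $\ell$ that is not a free chord. On diagram plans,

$$\sum_{v=0}^{V-1}h(v)\,y^\ell_{a_j+v}=h(v_j),$$

and, if $k\le R$,

$$\sum_{v=0}^{V-1}h(v)\,x^\ell_{a_j+v}=h(v_j)\,v_k+h(v_j)(a_k-a_j-v_j).$$

The last term is a function of $v_j$ alone. This proves (ii) and the second part of (i). For a free chord, the same two sums over the free block give $h(u)$ and $h(u)(v_k-v_{j^*})+h(u)(a_k-a_{j^*})$. $\square$

We now choose the diagram. Let $N\ge2$, $V=4N^2$ and $K=2N+1$. Every value $v\in\{0,\dots,V-1\}$ has two digits in base $2N$, so that $v=2N\,\mathrm{hi}(v)+\mathrm{lo}(v)$. We call $v$ a *word* if both digits are less than $N$.

Our aim is to have four independent words, such that any two of their eight digits can be read from a single variable. The difficulty is that a variable has room for only two digits, while a word must be carried along from stage to stage. We solve this by adding a second word to the carried word, one digit at a time, and then subtracting it again. We call this operation a *meeting*.

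Take $R=53$. There are six meetings. They occupy the stages $b,\dots,b+8$, for $b$ in

$$B=\{2,11,19,28,36,45\}.$$

The chords are listed in the following order:

- (a) $[1,53)$;
- (b) $[2,k)$ for $k=44,40,36,27,23,19,10,6$;
- (c) $[b-1,b+8)$ and $[b-1,b+4)$ for $b=11,28,45$;
- (d) $[b,b+4)$ and $[b+4,b+8)$ for $b\in B$;
- (e) $[b+2q,b+2q+2)$ for $b\in B$ and $q=0,1,2,3$.

The chords (b) are free and all others are ordinary. Conditions (D1) and (D3) can be read from the list.

For (D2), note that a stage lies in at most one chord of each of the kinds (a), (d) and (e). A stage below 10 lies in at most eight chords (b) and in no chord (c). Any other stage lies in at most six chords (b) and two chords (c). So no stage lies in more than 11 chords, and (D2) holds for $L\ge12$. Condition (3.1) becomes

$$n\ge 220N^2+54. \tag{3.3}$$

The word that is added in meeting $b$ is

$$X_b=u\quad(b=2,19,36),\qquad X_b=v_{b-1}\quad (b=11,28,45).$$

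For $q=0,1,2,3$ let $(\kappa_q,\delta_q)$ be, in this order,

$$(2N,\mathrm{lo}),\quad(1,\mathrm{lo}),\quad(-2N,\mathrm{hi}),\quad(-1,\mathrm{hi}).$$

Let $Z$ be the set of diagram plans that satisfy

$$u,\ v_2,\ v_{11},\ v_{28},\ v_{45}\ \text{ are words},\qquad v_1=v_2,\qquad v_1=v_{53}, \tag{3.4}$$

and, for all $b\in B$, $q\in\{0,1,2,3\}$ and $j=b+2q$,

$$v_{j+1}<KN,\qquad \kappa_q\big(v_{j+1}-\delta_q(v_j)\big)=K\,(v_{j+2}-v_j), \tag{3.5}$$

$$v_{b+4}-v_b=X_b,\qquad v_{b+4}-v_{b+8}=X_b. \tag{3.6}$$

**Lemma 3.3.** *There is a representable function $g_5$ that is nonnegative on diagram plans and vanishes exactly on those in $Z$.*

**Proof.** For each restriction on a single variable take the indicator of its violation. For each equation take the square of the difference of its two sides. Let $g_5$ be the sum of all these terms. By Lemma 3.2(i) we only have to check the products of different variables.

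In (3.4) these are $v_1v_2$ and $v_1v_{53}$. They are covered by Lemma 3.2(ii) and chord (a).

The equation in (3.5) has the form $h(v_j)+\kappa_qv_{j+1}-Kv_{j+2}=0$. Its products are $h(v_j)v_{j+1}$, $v_{j+1}v_{j+2}$ and $h(v_j)v_{j+2}$. The first two involve consecutive stages, and the third is covered by a chord (e).

In (3.6) the products $v_bv_{b+4}$ and $v_{b+4}v_{b+8}$ are covered by the chords (d). There remain $X_b(v_{b+4}-v_b)$ and $X_b(v_{b+4}-v_{b+8})$. If $X_b=v_{b-1}$, we use Lemma 3.2(ii) and the chords (c). If $X_b=u$, then each $k\in\{b,b+4,b+8\}$ equals 2 or is the right end of a free chord. Hence $u(v_k-v_2)$ is representable for these $k$, and we take differences. $\square$

Let $\xi=(\xi_1,\dots,\xi_8)$ be the digits of the four words $u$, $v_2$, $v_{11}$ and $v_{28}$. Write $[N]=\{0,\dots,N-1\}$.

**Lemma 3.4.** *For every $\xi\in[N]^8$ there is exactly one plan $z(\xi)\in Z$ with these digits. Every integer-valued function of two of the digits agrees on $Z$ with a representable function.*

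**Proof.** Since $\kappa_q$ and $K$ are coprime, the equation in (3.5) holds if and only if there is an integer $\alpha_q$ with

$$v_{j+1}=K\alpha_q+\delta_q(v_j),\qquad v_{j+2}=v_j+\kappa_q\alpha_q.$$

As $0\le\delta_q(v_j)<K$, the condition $0\le v_{j+1}<KN$ is equivalent to $\alpha_q\in[N]$.

Suppose that $X_b$ is a word with digits $(X',X'')$ and that $v_b$ is a word with digits $(Y',Y'')$, the high digit being written first. Then (3.6) says that

$$2N\alpha_0+\alpha_1=X_b=2N\alpha_2+\alpha_3.$$

Hence $\alpha_0=\alpha_2=X'$ and $\alpha_1=\alpha_3=X''$. No carries occur in base $2N$, so the meeting takes the values in Table 1. These values lie in $\{0,\dots,V-1\}$ and satisfy (3.5) and (3.6).

**Table 1.** The values in a meeting, with $j=b+2q$

| $q$ | digits of $v_j$ | $v_{j+1}$ | digits of $v_{j+2}$ | $v_{j+1}$ determines |
|---|---|---|---|---|
| 0 | $(Y',\,Y'')$ | $KX'+Y''$ | $(Y'+X',\,Y'')$ | $X',Y''$ |
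| 1 | $(Y'+X',\,Y'')$ | $KX''+Y''$ | $(Y'+X',\,Y''+X'')$ | $X'',Y''$ |
| 2 | $(Y'+X',\,Y''+X'')$ | $KX'+(Y'+X')$ | $(Y',\,Y''+X'')$ | $X',Y'$ |
| 3 | $(Y',\,Y''+X'')$ | $KX''+Y'$ | $(Y',\,Y'')$ | $X'',Y'$ |

In particular $v_{b+8}=v_b$. Applying this to the six meetings in turn, we find that the pairs $(X_b,v_b)$ are

$$(u,v_2),\quad (v_2,v_{11}),\quad (u,v_{11}),\quad (v_{11},v_{28}),\quad (u,v_{28}),\quad (v_{28},v_{45}).$$

The last meeting gives $v_{53}=v_{45}$, so the equations in (3.4) hold if and only if $v_1=v_{45}=v_2$. This proves the first statement, and it shows that every two of the four words meet.

Two digits of the same word are determined by that word. Two digits of different words are determined by one of the variables $v_{j+1}$ in their meeting, through division by $K$. The second statement now follows from Lemma 3.2(i). $\square$

It remains to single out $Z$ by positive costs.

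**Lemma 3.5.** *Let $\varphi(\xi)=\sum_{\lambda<\mu}\varphi_{\lambda\mu}(\xi_\lambda,\xi_\mu)$, where the $\varphi_{\lambda\mu}$ take integer values of absolute value at most $W$. There are positive integer costs $c,f$ and an integer $C$ such that:*

(i) *the cost of $z(\xi)$ is $C+\varphi(\xi)$;*

(ii) *every optimal vertex of $Q$ belongs to $Z$.*

*The numbers $c$, $f$ and $C$ are bounded by a polynomial in $L$, $n$ and $W$. They can be computed from tables of the $\varphi_{\lambda\mu}$ in $O(Ln)$ arithmetic operations.*

**Proof.** By Lemma 3.4 there is an affine function $g_6$ with integer coefficients such that $g_6(z(\xi))=\varphi(\xi)$. We also regard $g_5$ as an affine function. Let $\Gamma$ be a positive integer that bounds the absolute values of the coefficients of $g_1,\dots,g_6$ and of their values on $Q$. Put $M=2\Gamma+1$ and

$$g=M\big(M^4g_1+M^3g_2+M^2g_3+Mg_4+g_5\big)+g_6. \tag{3.7}$$

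A polynomial in $M$ whose coefficients are integers of absolute value at most $\Gamma$ has the sign of its leading coefficient.

Consider an integral plan outside $Z$. By Lemmas 3.1 and 3.3, the first of $g_1,\dots,g_5$ that does not vanish on it is positive. The expression in parentheses is then at least 1, so $g\ge M-\Gamma>\Gamma$. On $Z$ we have $g=\varphi\le\Gamma$. Since the vertices of $Q$ are integral, all vertices minimizing $g$ lie in $Z$.

By Lemma 3.1(iii) and the same sign rule, every set-up variable has a positive coefficient in $g$. These coefficients form $f$. To obtain $c$, add one sufficiently large integer to all coefficients of the production variables. Every plan produces $Ln$ items in total, so $cx+fy$ differs from $g$ on $Q$ by a constant $C$. This proves (i) and (ii).

The coefficients of $g_1,\dots,g_6$ are given by the explicit formulas above, and the numbers of stages and chords are absolute constants. All variables lie between 0 and $n$, so a polynomial bound $\Gamma$ is obtained from the sum of the absolute values of the coefficients and constant terms. The remaining claims follow. $\square$

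Taking $\varphi=0$, we see that $\operatorname{conv}Z$ is the optimal face of $Q$ for a strictly positive cost vector.

## 4. Lower bounds for the multi-echelon lot-sizing problem

The set $Z$ consists of $N^8$ plans. We show that a description of its convex hull needs almost as many inequalities.

For $\xi\in[N]^t$ and a tuple $U=(U_1,\dots,U_t)$ of subsets of $[N]$, let

$$\nu(\xi,U)=|\{\mu:\xi_\mu\in U_\mu\}|.$$

We choose $\xi$ and $U$ independently and uniformly at random. The event $\nu=0$ then has probability $2^{-t}$.

**Lemma 4.1.** *Let $\Xi$ be a set of vectors $\xi$ and $\mathcal U$ a set of tuples $U$, such that $\nu\neq1$ on $\Xi\times\mathcal U$. Then*

$$\Pr\big[\xi\in\Xi,\ U\in\mathcal U,\ \nu(\xi,U)=0\big]\le\frac{t+(t\log_2N)^t}{N^t}.$$

**Proof.** For $\mu=1,\dots,t$ define

$$H_\mu=\{\eta_\mu:\ \eta\in\Xi,\ \ \eta_\lambda\notin U_\lambda\text{ for }\lambda<\mu,\ \ \eta_\lambda=\xi_\lambda\text{ for }\lambda>\mu\}.$$

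This set depends only on $U_1,\dots,U_{\mu-1}$ and $\xi_{\mu+1},\dots,\xi_t$.

Suppose that the event in the lemma occurs. Taking $\eta=\xi$ shows that $\xi_\mu\in H_\mu$. Furthermore $H_\mu\cap U_\mu=\emptyset$, because an element of this intersection would come from some $\eta\in\Xi$ with $\nu(\eta,U)=1$.

Put $\tau=t\log_2N$. The set $U_\mu$ is independent of $H_\mu$. The probability that $|H_\mu|>\tau$ and $H_\mu\cap U_\mu=\emptyset$ is therefore at most $2^{-\tau}=N^{-t}$. Summed over $\mu$, these cases contribute at most $tN^{-t}$.

In the remaining case we have $\xi_\mu\in H_\mu$ and $|H_\mu|\le\tau$ for all $\mu$. Fix $U$ and choose $\xi_t,\xi_{t-1},\dots,\xi_1$ in this order. The set $H_\mu$ is known when $\xi_\mu$ is chosen, so at most $\tau^t$ vectors $\xi$ qualify. This case contributes at most $\tau^tN^{-t}$. $\square$

**Lemma 4.2.** *Suppose that $N\ge 2$ satisfies (3.3). If there is an exact linear description of size $r$, then*

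$$r+1\ge\frac{N^8}{2^8\big(8+(8\log_2N)^8\big)}.$$

**Proof.** Take the costs of Lemma 3.5 for $\varphi=0$, and add the equation $cx+fy=C$ to the description. The costs are strictly positive, so by (2.5) the projection of the description has the same optimal face as $Q$. The enlarged system therefore projects onto $\operatorname{conv}Z$.

For every $\xi\in[N]^8$ choose a solution of the enlarged system that projects to $z(\xi)$. Let $\sigma_1(\xi),\dots,\sigma_r(\xi)\ge0$ be its slacks in the $r$ inequalities, and put $\sigma_0(\xi)=1$.

For fixed $U$, the function $(\nu(\xi,U)-1)^2$ is a sum of functions of at most two digits. By Lemma 3.4 it agrees on $Z$ with an affine function of $(x,y)$. This affine function is nonnegative on $\operatorname{conv}Z$, and hence on all solutions of the enlarged system. By Farkas' lemma there are multipliers $\pi_0(U),\dots,\pi_r(U)\ge0$ with

$$(\nu(\xi,U)-1)^2=\sum_{\rho=0}^{r}\pi_\rho(U)\,\sigma_\rho(\xi)\qquad\text{for all }\xi. \tag{4.1}$$

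Let $\Xi_\rho=\{\xi:\sigma_\rho(\xi)>0\}$ and $\mathcal U_\rho=\{U:\pi_\rho(U)>0\}$. By (4.1) we have $\nu\ne1$ on $\Xi_\rho\times\mathcal U_\rho$, and every pair with $\nu=0$ lies in one of these $r+1$ products. Since $\nu=0$ has probability $2^{-8}$, the result follows from Lemma 4.1 with $t=8$. $\square$

Choose $N$ as large as (3.3) permits, so that $N=\Theta(\sqrt n)$. Together with the upper bound of Section 2, this gives our main result.

**Theorem 4.1.** *Let $L\ge12$ and let all demands equal one. Every exact linear description of the multi-echelon lot-sizing problem, and in particular every complete one, has size $\Omega(n^4/\log^8n)$, with a constant independent of $L$. There is a complete description of size $O(Ln^4)$.* $\square$

By Lemma 2.1 the bound carries over to recursions.

**Corollary.** *For $L\ge12$ and unit demands, every exact recursion has length $\Omega(n^4/\log^8n)$. For each fixed $L\ge12$, the worst-case length of Zangwill's recursion is thus optimal up to a factor $O(\log^8 n)$.* $\square$

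These results do not cover algorithms that branch on the costs. Examples are the $O(n\log n)$ algorithms for one level, and dual algorithms that work implicitly on an exponentially large description. For such algorithms the face gives a reduction.

In the *minimum weight 8-clique problem* we are given a graph on the vertex set $[N]$, with integer edge weights $\omega$ of absolute value at most $W$. We ask for the least total edge weight of a clique with eight vertices. Put $\omega(\alpha,\beta)=56W+1$ if $\alpha=\beta$ or if $\alpha$ and $\beta$ are not adjacent, and let

$$\varphi(\xi)=\sum_{\lambda<\mu}\omega(\xi_\lambda,\xi_\mu).$$

If the entries of $\xi$ form an 8-clique, then $\varphi(\xi)$ is its weight, which is at most $28W$. Otherwise $\varphi(\xi)\ge 56W+1-27W>28W$. By Lemma 3.5 the following procedure is therefore correct.

**Algorithm** (Input: a weighted graph on $[N]$; Output: the minimum weight of an 8-clique)

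- *Step 1.* Put $n:=220N^2+54$ and $d_i:=1$ for $i=1,\dots,n$.
- *Step 2.* Compute $c$, $f$ and $C$ from $\varphi$ as in Lemma 3.5.
- *Step 3.* Solve (1) with production costs $c$, set-up costs $f$ and inventory costs zero. Subtract $C$ from the optimal value.
- *Step 4.* If the result is at most $28W$, output it. Otherwise report that there is no 8-clique.

For fixed $L$, everything except the solution of (1) takes $O(N^2)$ operations. This proves the following.

**Theorem 4.2.** *Fix $L\ge12$ and $\gamma\ge1$. Suppose that the problem with $L$ levels, unit demands, zero inventory costs and polynomially bounded positive integer production and set-up costs can be solved in $O(n^\gamma)$ time. Then the minimum weight 8-clique problem with polynomially bounded integer weights can be solved in $O(N^{2\gamma})$ time.* $\square$

An exponent below four would thus improve on exhaustive search for this clique problem by a polynomial factor. The impossibility of such an improvement has been used as a hypothesis in complexity theory (see Lincoln et al., 2018), but none of our results assumes it. In the other direction, for fixed $\ell$ and $i$ the recursion (2.6) amounts to one $(\min,+)$-product of matrices of order at most $n$. So any polynomial saving for such products carries over to lot-sizing.

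## 5. Concluding remarks

For every fixed number $L\ge12$ of levels, we have determined the worst-case size of a smallest linear description, and the worst-case length of a shortest recursion, up to a factor $O(\log^8n)$. In both cases Zangwill's exponent four is the right one. The flow network of (1) is planar, with the source and all demand nodes on one face. The lower bounds therefore also apply to fixed-charge flows in this class of networks, which was treated by Erickson et al. (1987).

The costs that we construct vary strongly over time. Nothing is claimed for descriptions that need only be exact under assumptions such as those of Love (1972).

We do not know the smallest number of levels for which the exponent is four. By the result of Melo and Wolsey (2010) it is at least three, and by Theorem 4.1 it is at most twelve. It also remains open whether the logarithmic factor can be removed, and whether the factor $L$ in the upper bound is needed.

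## References

Abboud, A., Backurs, A., and Vassilevska Williams, V. (2018), "If the current clique algorithms are optimal, so is Valiant's parser", *SIAM Journal on Computing* 47, 2527–2555.

Aggarwal, A., and Park, J.K. (1993), "Improved algorithms for economic lot size problems", *Operations Research* 41, 549–571.

Barany, I., Van Roy, T.J., and Wolsey, L.A. (1984), "Uncapacitated lot-sizing: The convex hull of solutions", *Mathematical Programming Study* 22, 32–43.

Buhrman, H., Cleve, R., Koucký, M., Loff, B., and Speelman, F. (2014), "Computing with a full memory: Catalytic space", *Proceedings of the 46th ACM Symposium on Theory of Computing*, 857–866.

Erickson, R.E., Monma, C.L., and Veinott, A.F. (1987), "Send-and-split method for minimum-concave-cost network flows", *Mathematics of Operations Research* 12, 634–664.

Federgruen, A., and Tzur, M. (1991), "A simple forward algorithm to solve general dynamic lot sizing models with $n$ periods in $O(n\log n)$ or $O(n)$ time", *Management Science* 37, 909–925.

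Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., and de Wolf, R. (2015), "Exponential lower bounds for polytopes in combinatorial optimization", *Journal of the ACM* 62 (2), Article 17.

Hoesel, S. van, Romeijn, H.E., Romero Morales, D., and Wagelmans, A. (2005), "Integrated lot sizing in serial supply chains with production capacities", *Management Science* 51, 1706–1719.

Hoesel, S. van, Wagelmans, A., and Kolen, A. (1991), "A dual algorithm for the economic lot-sizing problem", *European Journal of Operational Research* 52, 315–325.

Hoesel, S. van, Wagelmans, A., and Wolsey, L.A. (1994), "Polyhedral characterization of the economic lot-sizing problem with start-up costs", *SIAM Journal on Discrete Mathematics* 7, 141–151.

Kaibel, V., and Weltge, S. (2015), "A short proof that the extension complexity of the correlation polytope grows exponentially", *Discrete & Computational Geometry* 53, 397–401.

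Küçükyavuz, S., and Pochet, Y. (2009), "Uncapacitated lot sizing with backlogging: The convex hull", *Mathematical Programming* 118, 151–175.

Lee, J.R., Raghavendra, P., and Steurer, D. (2015), "Lower bounds on the size of semidefinite programming relaxations", *Proceedings of the 47th ACM Symposium on Theory of Computing*, 567–576.

Lincoln, A., Vassilevska Williams, V., and Williams, R. (2018), "Tight hardness for shortest cycles and paths in sparse graphs", *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*, 1236–1252.

Love, S.F. (1972), "A facilities in series inventory model with nested schedules", *Management Science* 18, 327–338.

Martin, R.K., Rardin, R.L., and Campbell, B.A. (1990), "Polyhedral characterization of discrete dynamic programming", *Operations Research* 38, 127–138.

McColl, W.F. (1981), "Planar crossovers", *IEEE Transactions on Computers* C-30, 223–225.

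Melo, R.A., and Wolsey, L.A. (2010), "Uncapacitated two-level lot-sizing", *Operations Research Letters* 38, 241–245.

Wagelmans, A., Hoesel, S. van, and Kolen, A. (1992), "Economic lot sizing: An $O(n\log n)$ algorithm that runs in linear time in the Wagner–Whitin case", *Operations Research* 40, S145–S156.

Wagner, H.M., and Whitin, T.M. (1958), "Dynamic version of the economic lot size model", *Management Science* 5, 89–96.

Yannakakis, M. (1991), "Expressing combinatorial optimization problems by linear programs", *Journal of Computer and System Sciences* 43, 441–466.

Zangwill, W.I. (1969), "A backlogging model and a multi-echelon model of a dynamic economic lot size production system – A network approach", *Management Science* 15, 506–527.

Zhang, M., Küçükyavuz, S., and Yaman, H. (2012), "A polyhedral study of multiechelon lot sizing with intermediate demands", *Operations Research* 60, 918–935.
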